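\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\p}{\mathcal P}
\newcommand{\T}{\mathcal T}
\newcommand{\PP}{{\mathbb P}}

\title[Consistency of maximum likelihood supertrees]{A short proof that maximum
likelihood supertrees are consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, direct proof of Steel and Rodrigo's theorem that maximum
likelihood supertrees are statistically consistent under an exponential model
of phylogenetic error. The probability that a wrong tree does as well as the
true one is at most a product with one factor for each input tree, and each
factor can be bounded by inspecting a single tree. No auxiliary test, law of
large numbers or general consistency theorem is needed. The argument covers
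every metric, for rooted and unrooted trees, and it gives an explicit error
bound under a weaker condition on taxon coverage. We also give short proofs of
two companion results, on the inconsistency of MRP and on combining gene trees.
\end{abstract}

\maketitle

\section{Introduction}

A supertree method assembles one phylogeny from many smaller ones, which
usually conflict and rarely have the same taxa. If the output is to be treated
as an estimate of evolutionary history, a basic question arises. Will the
method find the true tree once it has been given enough input trees?
\citet{sr} showed that maximum likelihood (ML) will, provided that errors
follow an exponential model and the taxa are sampled well enough. This is their
main result, Theorem~3.1. (We use the numbering of their 2007 preprint.)

Their proof is indirect. For each wrong tree, they hold a vote among the input
trees between it and the true tree. A law of large numbers for non-identically
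distributed variables determines the outcome under each of the two trees. An
appendix then translates this into a statement about variation distance, and a
theorem of \citet{sz} leads from variation distance back to ML. More recently,
\citet{hd} obtained consistency and convergence rates in a related model for
trees with branch lengths. They bound a Kullback--Leibler divergence by
Pinsker's inequality, and control the log-likelihood by Hoeffding's inequality.

In this paper, we bound the probability of error directly, using only finite
sums. Two ideas are borrowed. The first is the classical square-root bound on
the error of a likelihood comparison, which factorises over independent
observations \citep{bha,kak,che,kai}. The associated Hellinger distance has been
used in phylogenetics before, to bound sample sizes \citep[e.g.][]{ms}. The
second is to compare two exponential distributions at the centre of the one
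with the higher peak. \citet{hd} do this, on a small ball, to check
identifiability. Our contribution is to observe that these two steps already
prove the whole theorem.

The proof is in Section~\ref{main}. The later sections treat related results
and are not needed for it.

\subsection{Terminology}

All trees are fully-resolved phylogenetic trees. Either all are rooted, and we
put $m=3$, or all are unrooted, and we put $m=4$. Fix a finite set $X$ of at
least $m$ taxa. For nonempty $Y\subseteq X$, let $B(Y)$ be the set of trees with
leaf set $Y$, and let $\T|Y$ be the tree that $\T\in B(X)$ induces on $Y$. Write
$N=|B(X)|$, so that $|B(Y)|\le N$. A {\em profile} is a sequence
$\p_k=(\T_1,\ldots,\T_k)$ with $\T_i\in B(X_i)$, where $X_1,X_2,\ldots$ are given
nonempty subsets of $X$.

Like the original proof, ours uses the standard fact that a tree is determined
by its rooted triples or its quartets \citep[Chapter~6]{sem}: distinct trees in
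$B(X)$ induce distinct trees on some subset of size $m$.

\section{The exponential model}

Let $d$ be any metric on each of the sets $B(Y)$. There are finitely many trees
in all, so $d$ has a smallest positive value $\rho$. In the {\em exponential
model} with generating tree $\T\in B(X)$ and constants $\beta_i>0$, the input
trees are independent, and
\begin{equation}
\label{model}
\PP_{\T}[\T_i=t]=\alpha_i(\T)\exp(-\beta_i\,d(t,\T|X_i))
\quad\mbox{for } t\in B(X_i).
\end{equation}
The normalising constant $\alpha_i(\T)$ is the reciprocal of a sum of at most $N$
terms, none larger than $1$. Thus $\alpha_i(\T)\ge 1/N$.

An {\em ML supertree} for $\p_k$ is a tree in $B(X)$ under which $\p_k$ has the
greatest probability. Steel and Rodrigo treated $\alpha_i(\T)$ as independent of
$\T$. When that is so, the ML supertrees are the {\em median trees}, which
minimise $\sum_i\beta_i d(\T_i,\T|X_i)$. However, \citet{bs} pointed out that
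$\alpha_i(\T)$ can vary with $\T$, and we allow for this.

\section{Statistical consistency of ML supertrees}
\label{main}

How well must the taxa be sampled? Following Steel and Rodrigo, we say that
$X_1,X_2,\ldots$ has the {\em covering property} if, for every $Y\subseteq X$ of
size $m$,
\begin{equation}
\label{cover}
\liminf_{k\to\infty}\frac1k\,|\{i\le k: Y\subseteq X_i\}|>0 .
\end{equation}

\begin{theorem}[Steel and Rodrigo]
\label{cons}
Suppose that $X_1,X_2,\ldots$ has the covering property and that
$\beta_i\ge\delta>0$ for all $i$. If $\p_k$ is generated by $\T_0$ under
(\ref{model}), then the probability that $\T_0$ is the unique ML supertree for
$\p_k$ tends to $1$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Fix a tree $\T\ne\T_0$ in $B(X)$. Let $p_i$ and $q_i$ be the distributions of
$\T_i$ under $\T_0$ and $\T$, so that a profile $(t_1,\ldots,t_k)$ has
probabilities $P=\prod_i p_i(t_i)$ and $Q=\prod_i q_i(t_i)$. Whenever $Q\ge P$
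we have $P\le\sqrt{PQ}$. Summing over profiles gives
\begin{equation}
\label{product}
\PP_{\T_0}[Q\ge P]\le\sum_{t_1,\ldots,t_k}\sqrt{PQ}=\prod_{i=1}^k h_i,
\end{equation}
where
\[
h_i=\sum_t\sqrt{p_i(t)q_i(t)}
   =1-\frac12\sum_t\left(\sqrt{p_i(t)}-\sqrt{q_i(t)}\right)^2\in[0,1].
\]

Consider any $i$ with $\T|X_i\ne\T_0|X_i$. Since $h_i$ is symmetric in the two
trees, we may suppose in bounding it that $\alpha_i(\T_0)\ge\alpha_i(\T)$. At
$t=\T_0|X_i$ we then have
\[
p_i(t)=\alpha_i(\T_0)\ge 1/N
\quad\mbox{and}\quad
q_i(t)\le\alpha_i(\T)e^{-\delta\rho}\le p_i(t)e^{-\delta\rho}.
\]
This one term shows that $h_i\le 1-c$, where $c=(1-e^{-\delta\rho/2})^2/(2N)>0$.

The trees $\T$ and $\T_0$ differ on some set $Y$ of size $m$, and hence on each
of the infinitely many $X_i$ that contain $Y$. So the product in (\ref{product})
tends to $0$. Finally, $\T_0$ is the unique ML supertree unless $Q\ge P$ for one
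of the $N-1$ choices of $\T$, and the theorem follows.
\end{proof}

\section{Inconsistency of MRP and of median trees}

The second theorem of \citet[Theorem~4.1]{sr} says that Matrix Representation
with Parsimony (MRP) can be inconsistent under (\ref{model}). They compare the
two shapes of six-taxon tree when $\beta$ is small, using a published table of
parsimony counts. We use the same two shapes, but label them so that all but two
splits cancel.

The {\em parsimony score} of a split on a tree is the least number of edges
whose removal separates the two sides of the split. When every $X_i$ equals $X$,
an {\em MRP tree} minimises the sum of these scores over the splits of all the
input trees. The {\em Robinson--Foulds (RF) distance} between two trees is the
number of splits that lie in just one of them.

\begin{theorem}
\label{mrp}
Let the trees be unrooted, with $X_i=X=\{1,\ldots,6\}$ and $\beta_i=\beta>0$ for
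all $i$. Suppose that $e^{\beta D}<5/3$, where $D$ is the largest value of $d$ on
$B(X)$. Let the generating tree $\T_0$ have nontrivial splits $12|3456$,
$123|456$ and $1234|56$. Then, with probability tending to $1$ as $k\to\infty$,
the tree $\T_0$ is not an MRP tree and does not minimise the total RF distance to
the input trees.
\end{theorem}

\begin{proof}
Form $\T'$ from $\T_0$ by replacing the split $\sigma=123|456$ by
$\sigma'=34|1256$. On either tree, the splits of score $1$ are the tree's own
splits. A split that separates each of the pairs $12$, $34$, $56$ has score $3$,
since its sides have size three and the paths joining these pairs are
edge-disjoint. Any other split has score at most $2$: one of its sides either
has at most two taxa, or consists of the cherry $12$ or $56$ and one more taxon.

Hence only $\sigma$ and $\sigma'$ score differently on the two trees, each
scoring $1$ on its own tree and $2$ on the other. If $s$ input trees contain
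$\sigma$ and $s'$ contain $\sigma'$, then moving from $\T_0$ to $\T'$ lowers the
MRP score by $s'-s$. It lowers the total RF distance by $2(s'-s)$.

A tree with a given split is specified by a rooted tree on each side. So
$3\cdot 3=9$ trees contain $\sigma$, and $1\cdot 15=15$ contain $\sigma'$. With
$\alpha=\alpha_i(\T_0)$, an input tree therefore contains $\sigma$ with
probability at most $9\alpha$, and $\sigma'$ with probability at least
$15\alpha e^{-\beta D}>9\alpha$. By the law of large numbers, $s'>s$ with
probability tending to $1$.
\end{proof}

Notice that at $\beta=0$ the three-cherry tree $\T'$ is favoured, by
$(15-9)/105=2/35$ per input tree in expected MRP score. The 2007 preprint reports
a margin of $1/21$ the other way; the statement of its theorem is unaffected.
Also, taking $d$ to be the RF metric shows that `ML supertree' cannot in general
be replaced by `median tree' in Theorem~\ref{cons}.

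\section{Technical remarks}

{\em An explicit error bound.}

\noindent Let $n_k$ be the minimum of $|\{i\le k:Y\subseteq X_i\}|$ over all sets
$Y\subseteq X$ of size $m$. The proof of Theorem~\ref{cons} shows, for every $k$
and without any covering assumption, that
\[
\PP_{\T_0}[\T_0\mbox{ is not the unique ML supertree}]\le (N-1)(1-c)^{n_k}.
\]
Under (\ref{cover}), this bound decays exponentially in $k$. By the
Borel--Cantelli lemma, $\T_0$ is then almost surely the unique ML supertree for
all sufficiently large $k$.

\medskip
{\em The coverage that is really needed.}

\noindent The bound tends to $0$ whenever $n_k\to\infty$, however slowly. More
precisely, we have the following characterisation.

\begin{proposition}
Suppose that $\beta_i\ge\delta>0$ for all $i$. The conclusion of
Theorem~\ref{cons} holds for every generating tree if and only if any two
distinct trees in $B(X)$ induce distinct trees on $X_i$ for infinitely many $i$.
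\end{proposition}

\begin{proof}
The proof of Theorem~\ref{cons} used the covering property only to obtain this
condition, so the condition is sufficient. Conversely, suppose that $\T\ne\T'$
but $\T|X_i=\T'|X_i$ for all $i>K$. For $k\ge K$, the likelihood ratio of $\T$
and $\T'$ depends only on $\p_K$. Fix any value of $\p_K$, and name the trees so
that, for this value, $\T'$ has likelihood at least that of $\T$. Under $\T$ this
value has positive probability, and when it occurs $\T$ is not the unique ML
supertree for any $k\ge K$.
\end{proof}

\section{Consistency of ML species supertrees from gene trees}

Under incomplete lineage sorting, the most probable gene tree need not match
the species tree \citep{deg}. Steel and Rodrigo therefore also consider models
that favour the correct tree only on sets of size $m$. Suppose that each
$\T\in B(X)$ specifies a distribution for each $\T_i$. We state their {\em basic
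centrality} property in the form that their proof uses: there is an $\eta>0$ such
that
\begin{equation}
\label{central}
\PP_{\T}\big[\T_i|Y=\T|Y\big]\ge(1+\eta)\,\PP_{\T}\big[\T_i|Y=t\big]
\end{equation}
for all $\T$ and $i$, all $Y\subseteq X_i$ of size $m$, and all $t\ne\T|Y$ in
$B(Y)$. Our argument gives their Proposition~6.1 with one extra step.

\begin{proposition}[Steel and Rodrigo]
Suppose that the covering property holds, and that $\T_0$ generates the input
trees independently under a model satisfying (\ref{central}). Then the
probability that $\T_0$ is the unique ML supertree tends to $1$ as $k\to\infty$.
\end{proposition}

\begin{proof}
Inequality (\ref{product}) used only independence. Given $\T\ne\T_0$, choose $Y$
of size $m$ with $\T|Y\ne\T_0|Y$. For any $i$ with $Y\subseteq X_i$, let $p$ and
$q$ be the distributions of $\T_i|Y$ under $\T_0$ and $\T$. Grouping the trees on
$X_i$ by their restriction to $Y$, and applying the Cauchy--Schwarz inequality
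within each group, gives
\[
h_i\le\sum_{t\in B(Y)}\sqrt{p(t)q(t)}
   =1-\frac12\sum_{t\in B(Y)}\left(\sqrt{p(t)}-\sqrt{q(t)}\right)^2 .
\]
By symmetry, we may suppose that $\max p\ge\max q$. As $|B(Y)|=3$, condition
(\ref{central}) gives $p(t)\ge 1/3$ and $q(t)\le p(t)/(1+\eta)$ at $t=\T_0|Y$.
Thus $h_i\le 1-\frac16(1-(1+\eta)^{-1/2})^2$ for infinitely many $i$, and the
product in (\ref{product}) tends to $0$. Summing over $\T$ completes the proof.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{cons} shows how little the result depends on the
details of the model. Each input tree whose taxa distinguish a wrong supertree
from the true one reduces the bound (\ref{product}) by a fixed factor, and no
other input tree can increase it. For this, it is enough that the correct
subtree is more probable than every alternative by a fixed ratio. We did not use
the triangle inequality, any relation between the metrics on different taxon
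sets, or any upper bound on the $\beta_i$.

We have not tried to optimise the constant $c$. It comes from a single term of a
large sum, and it is very small when there are many taxa. Realistic sample sizes
for a particular metric would require better estimates of the factors $h_i$.

\end{document}
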